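# Exact Robust Privacy-Utility Tradeoffs under Differential Privacy and Hierarchical Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least worst-case distortion of a locally private mechanism is determined for every set of source distributions on a finite alphabet, every hierarchical distortion measure, and every $f$-differential privacy requirement. This extends the tradeoff of Kalantari, Sankar and Sarwate, which concerns pure differential privacy (DP) and Hamming distortion and is exact for two of three classes of source sets. The achievable accuracies are described by explicit packing inequalities, and an optimal mechanism is built from one measure on the alphabet. The construction remains optimal for all tree distortions precisely when the requirement consists of pure DP, a total variation bound, or both. It remains optimal for all distortions precisely under pure DP. The tradeoff is also solved when each category of the hierarchy has its own privacy budget.

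## I. Introduction

Local differential privacy protects a record by passing it through a channel whose output distribution depends only weakly on the input. The noise distorts the record, but partial knowledge of the data distribution can reduce the damage.

Kalantari, Sankar and Sarwate [1] represent this knowledge by a *source set* of distributions and study the worst-case Hamming distortion under pure DP. They give a closed form when the convex hull of the set contains the uniform distribution (Class I), an optimization formula when its members share an ordering (Class II), and bounds otherwise (Class III). They leave open the exact Class III tradeoff, other distortion measures, and hierarchically categorized data.

We solve the hierarchical problem for all source sets. Diagnoses, occupations and addresses are typical examples: an error within the correct category costs less than an error across categories. Hamming distortion is the case of depth one. In a deeper hierarchy the levels compete for probability mass. Once pure DP is relaxed, privacy also cannot be checked one output at a time.

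### A. Our Contributions

1. For every $f$-DP requirement, we characterize the accuracies that can be attained simultaneously at all levels of a hierarchy. Every private mechanism on $M$ symbols is dominated by an explicit one with $M$ parameters. This gives the exact tradeoff for every source set (Theorem 1).
2. We determine the privacy requirements for which these mechanisms remain optimal for all tree distortions, and for all distortions (Theorem 2).
3. We solve the problem under $(\epsilon,\delta)$-DP with a separate $\epsilon$ for each category. An optimal mechanism discloses the input with probability $\delta$. Otherwise it quantizes the input to a random codebook and applies a weighted randomized response (Theorem 3).

In the setting of [1], one formula then covers all three classes (Corollary 1).

### B. Related Work

Randomized response is due to Warner [2]. For pure DP and one known distribution, Ghazi et al. proved that randomized response on the most likely symbols minimizes Hamming distortion [3], and that randomized response on bins is optimal for regression losses on the line [4]. These are the closest precedents for Theorem 3. Corollary 1 can also be derived from [3] and the minimax theorem, and we include it for comparison with [1]. Zhong and Bu [5] adapt the method of [1] to maximal leakage and to an output-by-output form of approximate DP.

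Kairouz, Oh and Viswanath [6] reduce pure DP design with sublinear utilities to a linear program. They also use disclosure with probability $\delta$ for binary inputs. Nam, Park and Lee [7] treat general Bayesian and minimax risks under pure DP. Ravi [8] studies several hypotheses under pure DP and shows that grouping followed by randomized response can be suboptimal. For $f$-DP [9], Kulynych et al. [10] give upper bounds on reconstruction probabilities. Ghazi and Issa [11] study pure DP combined with a total variation bound.

With $\delta=0$, category-dependent budgets are a case of metric privacy [12], and they include block-structured privacy [13]. Boedihardjo, Strohmer and Vershynin [14] bound the optimal accuracy under metric privacy, on ultrametric spaces among others. Our codebook mechanism with the full codebook is the tight-constraints mechanism of [15], known to be optimal for Hamming distortion on a particular region of priors.

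We borrow three tools: a measure lying below every row of a channel, as in the privacy blanket [16]; Edmonds' greedy construction for polymatroids [17]; and the greedy proof of covering-packing duality for subtrees [18]. We prove the forms that we need.

## II. Preliminaries and Problem Setup

Let $\mathcal X$ have $M\ge2$ symbols. A mechanism is a channel $Q(y|x)$ from $\mathcal X$ to itself. A source set $\mathcal P$ is any nonempty set of distributions on $\mathcal X$, and $\overline{\mathcal P}$ is its closed convex hull. Measures are nonnegative, $|b|=b(\mathcal X)$, and $z_+=\max\{z,0\}$.

We use the minimax theorem in this form [19]: minimum and maximum can be exchanged for a continuous convex-concave function on a product of compact convex sets.

### A. Distortion measures

A distortion measure is a function $d:\mathcal X^2\to[0,\infty)$ with $d(x,x)=0$. Its *balls* are the sets $B(x,r)=\{y:d(x,y)\le r\}$ for $r\ge0$.

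**Definition 1.** A *hierarchy* $\mathcal H$ is a family of nonempty subsets of $\mathcal X$, called *categories*, any two of which are nested or disjoint. It contains $\mathcal X$ and all singletons. We call $d$ *hierarchical* if its balls belong to a hierarchy. We call $d$ a *tree distortion* if its balls are connected in some tree with vertex set $\mathcal X$, and a *path distortion* if that tree can be a path.

Hamming distortion and all ultrametrics are hierarchical. Categories are intervals in a depth-first ordering of $\mathcal X$, so every hierarchical distortion is a path distortion.

The expected distortion is
$$
\mathbb E_{P,Q}\,d=\sum_xP_x\int_0^\infty\big[1-Q(B(x,r)|x)\big]\,dr. \tag{1}
$$
We say that $Q'$ *dominates* $Q$ if $Q'(B(x,r)|x)\ge Q(B(x,r)|x)$ for all $x$ and $r$. Then $Q'$ is at least as good for every source, both in expected distortion and in the probability of exceeding any distortion level.

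### B. Privacy requirements

**Definition 2.** A *privacy curve* is a continuous, concave, nondecreasing function $\psi:[0,1]\to[0,\infty)$ with $\psi(0)<1$. Put $g(s)=s+\psi(s)$. A mechanism is *$\psi$-private* if
$$
Q(E|x)\le g\big(Q(E|x')\big)\qquad\text{for all }E\subseteq\mathcal X\text{ and }x,x'\in\mathcal X. \tag{2}
$$
For $q\in[0,1]$, let $h(q)$ be the least $s\ge0$ with $g(s)\ge q$.

The function $g$ is strictly increasing. Also $h(q)\le q$, and $g(h(q))=q$ whenever $h(q)>0$.

The curve $(e^\epsilon-1)s+\delta$ gives $(\epsilon,\delta)$-DP, and pure DP is the case $\delta=0$. The constant curve $\tau$ bounds the total variation distance between rows by $\tau$. Every $f$-DP requirement, including Gaussian DP, is equivalent to a family of $(\epsilon,\delta(\epsilon))$ requirements indexed by $\epsilon\ge0$ [9]. Unless it is vacuous, it is therefore $\psi$-privacy for $\psi(s)=\inf_\epsilon[(e^\epsilon-1)s+\delta(\epsilon)]$.

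Our second model lets fine distinctions be protected more strongly than coarse ones.

**Definition 3.** Give each non-singleton category $C$ a budget $\epsilon_C\in(0,\infty]$, nondecreasing under inclusion, and let $0\le\delta<1$. Put $K(x,x)=1$. For $x\ne y$, put $K(x,y)=e^{-\epsilon_C}$, where $C$ is the smallest category containing both. A mechanism is *$(K,\delta)$-private* if
$$
Q(E|x')\ge K(x,x')\big(Q(E|x)-\delta\big)\qquad\text{for all }E,x,x'. \tag{3}
$$

Equal budgets give ordinary $(\epsilon,\delta)$-DP. We write $D^*_\psi(\mathcal P)$ and $D^*_{K,\delta}(\mathcal P)$ for the minimum of $\sup_{P\in\mathcal P}\mathbb E_{P,Q}\,d$ subject to (2) and (3), respectively.

### C. Base mechanisms

**Definition 4.** A *base* is a measure $b$ whose missing mass $t=1-|b|$ satisfies $0\le t\le\psi(|b|)$. For nonempty $A\subseteq\mathcal X$, put
$$
G_b(A)=b(A)+\min\{t,\psi(b(A))\}. \tag{4}
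$$

The bases form a compact convex set, $G_b(A)$ is continuous and concave in $b$, and $G_b(\mathcal X)=1$.

**Lemma 1.** *Let $b$ be a base. For each input $x$, list the outputs in any order, and define $Q_b(Y|x)=G_b(Y)$ for every nonempty initial segment $Y$ of that list. Then $Q_b(\cdot|x)=b+\nu_x$, where $\nu_x$ is a measure of mass $t$ satisfying*
$$
\nu_x(E)\le\min\{t,\psi(b(E))\}\qquad\text{for all }E. \tag{5}
$$
*Moreover, $Q_b$ is $\psi$-private.*

See Section V-A for the proof. Unless stated otherwise, the list for $x$ is chosen so that every ball around $x$ is an initial segment. When a hierarchy is given, we require this of every category containing $x$. Each row thus starts from $b$ and places the missing mass as close to its input as (5) allows.

### D. Codebook mechanisms

A *codebook* is a nonempty set $S\subseteq\mathcal X$. In each category that meets $S$, fix a representative belonging to $S$. Let $\pi_S(x)$ be the representative of the smallest category that contains $x$ and meets $S$. Write $(Ku)(x)=\sum_yK(x,y)u(y)$.

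**Lemma 2.** *There is a unique measure $u_S$ with support $S$ such that $Ku_S=1$ on $S$. The formula*
$$
R_S(y|x)=K(\pi_S(x),y)\,u_S(y) \tag{6}
$$
*defines a $(K,0)$-private mechanism.*

Positivity of these weights is a known property of ultrametric matrices [20]. Section V-B proves the lemma by an explicit recursion. With equal budgets $\epsilon$, each weight is $e^\epsilon/(e^\epsilon+|S|-1)$, and $R_S$ applies ordinary randomized response on $S$ to $\pi_S(x)$.

## III. Main Results

Our lower bounds on distortion rest on the following covering lemma, proved in Section V-C.

**Lemma 3.** *Let $\mathcal F$ be a family of nonempty connected sets in a tree on $\mathcal X$, and let $w:\mathcal F\to[0,\infty)$. There are a measure $b$ and pairwise disjoint sets $A_1,\dots,A_k\in\mathcal F$ such that:*

- *$b(A)\ge w(A)$ for all $A\in\mathcal F$;*
- *$b(A_i)=w(A_i)>0$ for all $i$;*
- *$b$ vanishes outside $A_1\cup\dots\cup A_k$.*

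The first theorem shows that one base serves all levels of a hierarchy at once.

**Theorem 1.** *Let $\psi$ be any privacy curve and $\mathcal H$ any hierarchy.*

*(a) For $q:\mathcal H\to[0,1]$, the following are equivalent.*

- *(i) Some $\psi$-private $Q$ has $\max_xQ(A|x)\ge q(A)$ for every category $A$.*
- *(ii) All pairwise disjoint categories $A_0,A_1,\dots,A_k$ satisfy*
$$
q(A_0)+\sum_{i=1}^kh(q(A_i))\le1. \tag{7}
$$
- *(iii) Some base $b$ has $Q_b(A|x)=G_b(A)\ge q(A)$ for every category $A$ and every $x\in A$.*

*(b) If the balls of $d$ belong to $\mathcal H$, every $\psi$-private mechanism is dominated by some $Q_b$. For every source set,*
$$
D^*_\psi(\mathcal P)=\min_{b\ \mathrm{a\ base}}\ \sup_{P\in\mathcal P}\ \sum_xP_x\int_0^\infty\big[1-G_b(B(x,r))\big]\,dr. \tag{8}
$$

Section V-D contains the proof. The integrals are finite sums, so (8) is a convex program in $M$ variables. Any minimizer gives an optimal mechanism through Lemma 1.

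**Remark 1.** Condition (ii) can be tested without optimization. Working upward, let $m(A)$ be the larger of $h(q(A))$ and the sum of $m$ over the children of $A$. For a given $A_0$, the largest possible sum in (7) is the sum of $m$ over the siblings of $A_0$ and the siblings of its ancestors. Two passes through the hierarchy therefore decide feasibility, with $O(M)$ arithmetic operations and evaluations of $h$.

We next ask how far (8) extends beyond hierarchies. Say that *bases suffice* for $(\psi,d)$ if (8) holds for every source set. Let $s^*\in(0,1/2]$ solve $2s^*+\psi(s^*)=1$. As shown in Section V-E, the values of $\psi$ on $[0,s^*]$ determine which mechanisms are private.

**Theorem 2.** *In the following statements the alphabet ranges over all finite sets.*

*(a) If $\psi(s)=as$, bases suffice for every distortion measure. Conversely, if bases suffice for every distortion measure, then $\psi$ agrees with such a curve on $[0,s^*]$.*

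*(b) If $\psi(s)=\min\{as,\tau\}$ or $\psi\equiv\tau$, bases suffice for every tree distortion. Conversely, if bases suffice for every path distortion, then $\psi$ agrees with such a curve on $[0,s^*]$.*

The proof is in Section V-E. In particular, "hierarchical" cannot be weakened to "path" in Theorem 1(b), either for Gaussian DP or for $(\epsilon,\delta)$-DP with $\epsilon,\delta>0$.

We now turn to category-dependent budgets. If $A$ is a category and $y\notin A$, then $K(x,y)$ is the same for all $x\in A$. Using any such $x$, define
$$
L_A(u)=\sum_{y\notin A}K(x,y)u(y),\qquad H_u(A)=\min\{u(A),\,1-L_A(u)\}.
$$
Let $\mathcal U$ be the polytope of measures $u$ with $|u|\ge1$ and $(Ku)(x)\le1$ for all $x$.

**Theorem 3.** *Let $K$ be defined by budgets on $\mathcal H$, and let the balls of $d$ belong to $\mathcal H$. Every $(K,\delta)$-private mechanism is dominated by a $(K,\delta)$-private mechanism of the form*
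$$
\delta I+(1-\delta)\sum_S\alpha_SR_S, \tag{9}
$$
*where $I$ is the identity channel and $\alpha$ is a distribution on codebooks. For every source set,*
$$
D^*_{K,\delta}(\mathcal P)=(1-\delta)\max_{P\in\overline{\mathcal P}}\ \min_S\ \mathbb E_{P,R_S}\,d, \tag{10}
$$
*and also*
$$
D^*_{K,\delta}(\mathcal P)=(1-\delta)\min_{u\in\mathcal U}\ \sup_{P\in\mathcal P}\ \sum_xP_x\int_0^\infty\big[1-H_u(B(x,r))\big]\,dr. \tag{11}
$$

The proof is in Section V-F. By (10), a single codebook is optimal when the source is known. Formula (11) avoids enumerating codebooks: for finite $\mathcal P$ it is a linear program with $O(M)$ variables.

Finally, consider the setting of [1]. Let $\epsilon^*(\mathcal P,D)$ be the least pure DP parameter compatible with worst-case Hamming distortion at most $D$. Let $P_{[k]}$ be the sum of the $k$ largest entries of $P$.

**Corollary 1.** *For every source set and $0<D<1$, we have $\epsilon^*(\mathcal P,D)=\log\sup_{P\in\overline{\mathcal P}}\Lambda(P)$, where*
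$$
\Lambda(P)=\begin{cases}1,&P_{[1]}\ge1-D,\\[1mm] \displaystyle\min_{k:\,P_{[k]}>1-D}\frac{(k-1)(1-D)}{P_{[k]}-(1-D)},&\text{otherwise.}\end{cases} \tag{12}
$$
*Put $p_*=\max_{P\in\overline{\mathcal P}}\min_xP_x$ and suppose $D<(M-1)/M$. Symmetric randomized response, with leakage $\log\frac{(M-1)(1-D)}{D}$, is optimal if $D<(M-1)p_*$ and strictly suboptimal if $D>(M-1)p_*$.*

The proof is in Section V-G. For Class II sets, [1, Theorem 2] identifies this leakage as optimal for $D<p_*$. The full range is $M-1$ times as long.

## IV. Illustration of Results

**A Class III set.** Let $\mathcal P=\{(0.8,0.15,0.05),(0.05,0.8,0.15)\}$, with Hamming distortion and $D=1/2$. Give the first distribution weight $\theta$. In (12), $\Lambda=10/(7+2\theta)$ for $6/13<\theta<3/5$, and $\Lambda=1$ otherwise. Hence $\epsilon^*=\log(130/103)\approx0.233$.

The two distributions differ by a cyclic shift. The Class III bounds of [1] impose invariance of the per-symbol error probabilities under such permutations. Here that would make all three equal and force leakage at least $\log2\approx0.693$. The invariance therefore cannot be assumed in general, and we do not use those bounds.

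**A nonlinear privacy curve.** Take two groups of nine symbols, with distortion $1$ for an error within a group and $2$ across groups. Let $\psi(s)=2\sqrt s$ and let the source be uniform. By convexity and symmetry, some optimal base in (8) gives every symbol the same mass $s$. Its distortion is at least
$$
(1-s-2\sqrt s)+9s\ge7/8,
$$
and $s=1/64$ attains $7/8$. The resulting mechanism reports the true symbol with probability $17/64$ and the true group with probability $55/64$. Its distortion is the same on every input, so it is optimal for every Class I set. The best symmetric randomized response has distortion about $0.905$.

**Unequal budgets.** Let $\mathcal X=\{1,2,3\}$, $\epsilon_{\{1,2\}}=\log2$, $\epsilon_{\mathcal X}=\log4$ and $\delta=0$, with Hamming distortion. Then $u_{\mathcal X}=(6,6,8)/11$, and (10) gives distortion $13/33$ for the uniform source. For the whole simplex, (11) asks for the largest value of $\min_xu(x)$ on $\mathcal U$. This value is $4/7$, so the distortion is $3/7>13/33$. With unequal budgets, the uniform distribution need not be the worst source.

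## V. Proofs

### A. Proof of Lemma 1: privacy of base mechanisms

Let $\varphi=\min\{t,\psi\}$, a nonnegative, concave, nondecreasing function. Write the list for $x$ as $y_1,\dots,y_M$, and put $Y_k=\{y_1,\dots,y_k\}$. Then $\nu_x(Y_k)=\varphi(b(Y_k))$, so $\nu_x$ is nonnegative and has mass $t$.

We prove (5) by induction on the largest index in $E$. It holds for $E=\emptyset$ and $E=\{y_1\}$. If the largest index is $k\ge2$, put $E'=E\setminus\{y_k\}\subseteq Y_{k-1}$. Concavity gives
$$
\nu_x(y_k)=\varphi(b(Y_k))-\varphi(b(Y_{k-1}))\le\varphi(b(E))-\varphi(b(E')).
$$
Adding the inequality for $E'$ proves (5). Finally, $Q_b(E|x)\le g(b(E))\le g(Q_b(E|x'))$. ∎

### B. Proof of Lemma 2: codebook weights

We construct $u_{S\cap C}$ for each category $C$ meeting $S$, working upward. For a singleton it is the unit mass. Otherwise let $C_i$ be the children of $C$ that meet $S$, and put $\kappa=e^{-\epsilon_C}$ and $m_i=|u_{S\cap C_i}|$.

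On $C_i\times C_i$ we have $K\ge\kappa$, strictly on the diagonal. Since $Ku_{S\cap C_i}=1$ on $S\cap C_i$, it follows that $\kappa m_i<1$. Put $v=\sum_iu_{S\cap C_i}/(1-\kappa m_i)$. For $x\in S\cap C_i$,
$$
(Kv)(x)=\frac1{1-\kappa m_i}+\kappa\Big(|v|-\frac{m_i}{1-\kappa m_i}\Big)=1+\kappa|v|.
$$
So we may take $u_{S\cap C}=v/(1+\kappa|v|)$.

By monotonicity of the budgets, $K$ is a nonnegative combination of the matrices $\mathbf 1_C\mathbf 1_C^\top$, $C\in\mathcal H$, with positive coefficients on singletons. It is thus positive definite, which gives uniqueness.

The rows of $R_S$ sum to one because $\pi_S(x)\in S$. Suppose $x,x'\in C$. If $C$ meets $S$, then $\pi_S(x),\pi_S(x')\in C$. Otherwise $\pi_S(x)=\pi_S(x')$. Hence
$$
K(\pi_S(x),\pi_S(x'))\ge K(x,x'). \tag{13}
$$
Categories with a common point are nested, so $K(z',y)\ge\min\{K(z',z),K(z,y)\}\ge K(z',z)K(z,y)$. With (13), this gives $R_S(y|x')\ge K(x,x')R_S(y|x)$. ∎

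### C. Proof of Lemma 3: covering connected sets

Root the tree, and call the vertex of a connected set nearest the root its *top*. Visit the vertices in order of decreasing depth. At $v$, let $b(v)$ be the least nonnegative number for which $b(A)\ge w(A)$ holds for all $A\in\mathcal F$ with top $v$. The other vertices of these sets already have their masses. If $b(v)>0$, equality holds for some such set, which we call $A_v$.

Now visit the vertices in order of increasing depth. Select $A_v$ if $b(v)>0$ and $v$ lies in no previously selected set. The selected sets cover the support of $b$.

Suppose a selected $A_v$ meets an earlier selected $A_{v'}$ at $z$. Both $v$ and $v'$ lie on the path from the root to $z$, and $v'$ is no deeper than $v$. Connectedness gives $v\in A_{v'}$, a contradiction. So the selected sets are disjoint. ∎

### D. Proof of Theorem 1: arbitrary privacy curves

*(i) implies (ii).* By (2), every input $x$ and category $A$ satisfy $g(Q(A|x))\ge q(A)$, so $Q(A|x)\ge h(q(A))$. Choose $x$ with $Q(A_0|x)\ge q(A_0)$ and sum its row over $A_0,\dots,A_k$.

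*(ii) implies (iii).* We may set $q(\mathcal X)=1$, since no category is disjoint from $\mathcal X$. Apply Lemma 3 to $\mathcal H$ with $w(A)=h(q(A))$, obtaining $b$ and $A_1,\dots,A_k$. Here $k\ge1$, because $h(1)>0$. By (7),
$$
|b|=\sum_{i=1}^kh(q(A_i))\le q(A_1)+\sum_{i=2}^kh(q(A_i))\le1.
$$
Put $t=1-|b|$. Every category satisfies
$$
q(A)\le b(A)+\psi(b(A)), \tag{14}
$$
with equality for each $A_i$, because $b(A_i)=h(q(A_i))>0$. The case $A=\mathcal X$ shows that $b$ is a base. It remains to prove $q(A)\le b(A)+t$.

First suppose that $A$ is not a proper subset of any $A_j$. Then each $A_i$ is contained in $A$ or disjoint from it, and (7) gives
$$
q(A)\le1-\sum_{i:\,A_i\cap A=\emptyset}b(A_i)=1-b(\mathcal X\setminus A)=b(A)+t.
$$
This case includes $A=A_j$. Equality in (14) then yields $\psi(b(A_j))\le t$.

If instead $A\subsetneq A_j$, then $\psi(b(A))\le\psi(b(A_j))\le t$, and (14) gives the required bound.

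*(iii) implies (i).* This follows from Lemma 1.

*Part (b).* Given a $\psi$-private $Q$, apply part (a) to $q(A)=\max_xQ(A|x)$. Each ball $B(x,r)$ is a category containing $x$, so the resulting $Q_b$ dominates $Q$. All base mechanisms are private, and (1) gives (8). The minimum is attained by compactness. ∎

### E. Proof of Theorem 2: beyond hierarchies

#### 1) Sufficiency

It is enough to find, for each private $Q$, a base with $Q(A|x)\le G_b(A)$ for all balls $A$ and inputs $x$. Put $\mu(y)=\min_xQ(y|x)$.

For (a), take $b=\mu$. Then $Q(A|x)\le(1+a)b(A)$ and $Q(A|x)\le1-b(\mathcal X\setminus A)$, as required. The case $A=\mathcal X$ shows that $b$ is a base.

For (b), let $t\le\tau$ be the largest total variation distance between two rows of $Q$. Then $|\mu|\le1-t$. For each ball $A$, put
$$
q(A)=\max_xQ(A|x),\qquad w(A)=\max\Big\{\frac{q(A)}{1+a},\ q(A)-t\Big\}.
$$
For the constant curve, replace the first term by $0$. That term is at most $\mu(A)$ in either case, and $Q(A|x)\ge w(A)$ for every $x$.

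Apply Lemma 3 to the balls. If $w(A_j)=q(A_j)-t$ for some $j$, summing a row that attains $q(A_j)$ gives
$$
1\ge q(A_j)+\sum_{i\ne j}w(A_i)=|b|+t.
$$
Otherwise $|b|\le\sum_i\mu(A_i)\le1-t$. Since $\mathcal X$ is a ball, also $|b|\ge w(\mathcal X)\ge1-t$. Hence $|b|=1-t$.

The inequalities $b(A)\ge w(A)$ and $t\le\tau$ now give $q(A)\le b(A)+\min\{t,\psi(b(A))\}$. Again the case $A=\mathcal X$ shows that $b$ is a base.

#### 2) The relevant part of the curve

Put $\alpha=Q(E|x')$ and $\beta=Q(\mathcal X\setminus E|x)$. Inequality (2), together with its version for the complement of $E$ with the inputs exchanged, says
$$
1-\alpha-\beta\le\psi(\min\{\alpha,\beta\}).
$$
This is automatic when $\min\{\alpha,\beta\}\ge s^*$. So only the values on $[0,s^*]$ affect privacy.

From now on put $\tau=\psi(s^*)=1-2s^*$, and let $s_1\le s^*$ be the least point at which $\psi=\tau$. By concavity, $\psi$ is strictly increasing on $[0,s_1]$.

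#### 3) Necessity in (b)

Suppose $\psi$ agrees on $[0,s^*]$ with no curve listed in (b). Then $s_1>0$, and the nonincreasing function $\psi(s)/s$ is not constant on $(0,s_1)$. Hence some $s\in(0,s_1)$ satisfies
$$
\psi(s/2)>\psi(s)/2. \tag{15}
$$
Put $t=\psi(s)$, so that $0<t<\tau$ and $2s+t<1$.

Let $\mathcal X=\{-n,\dots,n\}$, with $n\ge3$ so large that $\sigma=(1-t-s)/(2n-4)\le s$. Define a base $b$ of mass $1-t$, and intervals $A_x\ni x$, as follows.

| $x$ | $b(x)$ | $A_x$ |
|---|---|---|
| $0$ | $0$ | $\{-1,0,1\}$ |
| $\pm1$ | $s/2$ | $\{-1,0,1\}$ |
| $\pm2,\dots,\pm(n-1)$ | $\sigma$ | $\{x\}$ |
| $n$ | $0$ | $\{1,\dots,n\}$ |
| $-n$ | $0$ | $\{-n,\dots,-1\}$ |

Then $d(x,y)=\mathbf 1\{y\notin A_x\}$ is a path distortion. Call a set *splitting* if it contains exactly one of $-1$ and $1$. We choose measures $\nu_x$ of mass $t$ such that $\nu_x(E)\le\psi(b(E))$ for all $E$, with strict inequality for splitting sets.

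- For $|x|\le1$, put mass $t/2$ on each of $\pm1$. The claim follows from $t=\psi(s)$ and (15).
- For $|x|=n$, take $\nu_x$ proportional to the restriction of $b$ to $A_x$. Here $b(A_x)=(1-t)/2>s^*$. With $\theta=b(E\cap A_x)/b(A_x)$, concavity gives $\nu_x(E)=\theta t\le\theta\tau\le\psi(b(E))$. The first inequality is strict if $\theta>0$. The second is strict if $\theta=0$ and $E$ is splitting.
- For the other inputs, use Lemma 1 with a list that starts at $x$ and ends with $-1,1$. Then $\nu_x(x)=\psi(\sigma)$. Also $\nu_x(\pm1)=0$, because $1-t-s>s$. For splitting $E$, (5) gives $\nu_x(E)\le\min\{t,\psi(b(E)-s/2)\}$. This is less than $\psi(b(E))$, since $\psi$ is strictly increasing until it reaches $\tau>t$.

The mechanism with rows $b+\nu_x$ satisfies (2), strictly for splitting sets. In row $n$, move mass $\eta>0$ from $-1$ to $1$. In row $-n$, move mass $\eta$ from $1$ to $-1$. Only the probabilities of splitting sets change, so the resulting $Q$ is $\psi$-private for small $\eta$. It satisfies
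$$
Q(A_x|x)=g(b(A_x))\quad(|x|<n),\qquad Q(A_x|x)=\frac{1+t}2+\eta\quad(|x|=n).
$$

Suppose a base $b'$ had $G_{b'}(A_x)\ge Q(A_x|x)$ for all $x$. The inputs with $|x|<n$ force $b'(A_x)\ge b(A_x)$, and so $|b'|\ge1-t$. But then
$$
G_{b'}(A_n)+G_{b'}(A_{-n})\le|b'|+2(1-|b'|)\le1+t,
$$
a contradiction.

By compactness, $\max_{b'}\min_x[G_{b'}(A_x)-Q(A_x|x)]<0$. Since $G_{b'}$ is concave in $b'$, the minimax theorem gives a distribution $P$ with
$$
\max_{b'}\sum_xP_x\big[G_{b'}(A_x)-Q(A_x|x)\big]<0.
$$
Thus (8) fails for the source set $\{P\}$.

#### 4) Necessity in (a)

By the preceding argument, we may assume that $\psi$ agrees on $[0,s^*]$ with a curve listed in (b). If $\tau=0$ or $s_1=s^*$, it has the form $as$ there. Otherwise concavity forces $\psi=\tau>0$ on $[s_1,1]$, so every base has mass at least $1-\tau$.

In that case take $\mathcal X=\mathbb Z_3$, the uniform source, and $d(x,y)=\mathbf 1\{y=x+1\}$. Every base mechanism has distortion at least $m_0=(1-\tau)/3=2s^*/3$.

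For $m\le m_0$, let $Q$ output $x+1$ with probability $m$ and each other symbol with probability $(1-m)/2$. Its distortion is $m$. Two rows are at total variation distance $(1-3m)/2$, and each nonempty set has probability at least $m$. So $Q$ is private if $(1-3m)/2\le\psi(m)$.

At $m=m_0$ the left side is $\tau/2$, while the right side is at least $2\tau/3$ by concavity. Hence some $m<m_0$ is feasible, and (8) fails. ∎

### F. Proof of Theorem 3: category-dependent budgets

Put $\phi_A(u)=u(A)+L_A(u)$. This is linear in $u$, and
$$
\phi_{\{x\}}(u)=(Ku)(x),\qquad\phi_{\mathcal X}(u)=|u|,\qquad H_u(A)=u(A)-(\phi_A(u)-1)_+.
$$
For categories $A'\subseteq A$ and $x\in A'$,
$$
\phi_A(u)-\phi_{A'}(u)=\sum_{y\in A\setminus A'}(1-K(x,y))u(y)\ge0, \tag{16}
$$
with strict inequality if $u(A\setminus A')>0$. Also, if $u$ has support $T\ne\emptyset$, then
$$
(Ku)(x)<(Ku)(\pi_T(x))\qquad\text{for }x\notin T. \tag{17}
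$$
Indeed, (13) gives $K(x,y)\le K(\pi_T(x),y)$ for $y\in T$, and the inequality is strict at $y=\pi_T(x)$.

#### 1) Converse

Let $Q$ be $(K,\delta)$-private. We find $u\in\mathcal U$ such that
$$
Q(A|x)\le\delta+(1-\delta)H_u(A)\qquad\text{whenever }x\in A\in\mathcal H. \tag{18}
$$
Apply Lemma 3 to $\mathcal H$ with
$$
w(A)=\max_{x\in A}\frac{(Q(A|x)-\delta)_+}{1-\delta},
$$
obtaining a measure $u$ and categories $A_1,\dots,A_k$. Then $|u|\ge w(\mathcal X)=1$, and $Q(A|x)\le\delta+(1-\delta)u(A)$ for $x\in A$.

Choose $x_i\in A_i$ with $Q(A_i|x_i)=\delta+(1-\delta)u(A_i)$. For $x\notin A_i$, (3) gives
$$
Q(A_i|x)\ge(1-\delta)K(x,x_i)u(A_i)=(1-\delta)\sum_{y\in A_i}K(x,y)u(y).
$$

Let $x\in A$, and suppose $A$ is not a proper subset of any $A_j$. The sets $A_i$ disjoint from $A$ then cover the support of $u$ outside $A$. Summing over them gives
$$
Q(A|x)\le1-(1-\delta)L_A(u)=\delta+(1-\delta)(1-L_A(u)).
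$$
This proves (18) for such $A$. Taking $A=A_j$ and $x=x_j$ also shows that $\phi_{A_j}(u)\le1$.

If $A\subseteq A_j$, then $\phi_A(u)\le1$ by (16). Thus $H_u(A)=u(A)$, and (18) holds again. Taking $A$ to be a singleton shows that $Ku\le1$ on the support of $u$. By (17) this holds everywhere, so $u\in\mathcal U$.

#### 2) Achievability

We first check that
$$
R_S(A|x)=H_{u_S}(A)\qquad\text{whenever }x\in A\in\mathcal H. \tag{19}
$$
If $A$ meets $S$, then $\pi_S(x)\in A$, so $R_S(A|x)=1-L_A(u_S)$. By (16), $\phi_A(u_S)\ge(Ku_S)(\pi_S(x))=1$, which gives (19). If $A$ misses $S$, then $L_A(u_S)=(Ku_S)(x)<1$ by (17), and both sides of (19) vanish.

Now fix $u\in\mathcal U$. Let $F$ be the set of measures $v$ such that, for every category $A$,
$$
\phi_A(v)\le1\ \text{ if }\phi_A(u)\le1,\qquad\phi_A(v)\ge1\ \text{ if }\phi_A(u)\ge1.
$$
Then $F$ is a polytope with $u\in F\subseteq\mathcal U$, and each map $v\mapsto H_v(A)$ is affine on $F$. We claim that every vertex $v$ of $F$ equals some $u_S$.

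Consider the categories with $\phi_A(v)\ge1$, which include $\mathcal X$. Let $C_1,\dots,C_m$ be the minimal ones under inclusion. They are pairwise disjoint. Each meets the support of $v$, since otherwise (17) would give $\phi_{C_i}(v)=(Kv)(x)<1$ for $x\in C_i$. Form $S$ by choosing one support point from each $C_i$.

We show that $u_S$ satisfies with equality every constraint of $F$ that is tight at $v$.

- If $v(y)=0$, then $y\notin S$, so $u_S(y)=0$.
- If $\phi_A(v)=1$, then $A$ contains some $C_i$. It cannot contain a second one, because strictness in (16) would give $\phi_A(v)>\phi_{C_i}(v)\ge1$. The other $C_j$ are therefore disjoint from $A$. So $S\cap A$ is a single point $x$, and $\phi_A(u_S)=(Ku_S)(x)=1$.

A vertex is the unique solution of its tight constraints. Hence $v=u_S$, as claimed.

We can therefore write $u=\sum_S\alpha_Su_S$ as a convex combination of vertices of $F$. Since $H_v(A)$ is affine on $F$, (19) gives
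$$
\sum_S\alpha_SR_S(A|x)=H_u(A)\qquad\text{whenever }x\in A\in\mathcal H.
$$
Thus (9) attains the right side of (18) for all such $x$ and $A$.

Every mechanism $Q'$ of the form (9) is private. Indeed, with $R=\sum_S\alpha_SR_S$, Lemma 2 gives
$$
Q'(E|x')\ge(1-\delta)K(x,x')R(E|x)\ge K(x,x')\big(Q'(E|x)-\delta\big).
$$
This proves the domination statement and, through (1), formula (11). It also shows that
$$
D^*_{K,\delta}(\mathcal P)=(1-\delta)\min_\alpha\max_{P\in\overline{\mathcal P}}\sum_S\alpha_S\,\mathbb E_{P,R_S}\,d.
$$
The minimax theorem gives (10). ∎

### G. Proof of Corollary 1: Hamming distortion

Use the hierarchy consisting of $\mathcal X$ and the singletons, with $\delta=0$ and $\lambda=e^\epsilon>1$. The best codebook of size $k$ reports the input correctly with probability $\lambda P_{[k]}/(\lambda+k-1)$. By (10), distortion $D$ is feasible exactly when each $P\in\overline{\mathcal P}$ has some $k$ with
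$$
\lambda\big(P_{[k]}-(1-D)\big)\ge(k-1)(1-D).
$$
This is the condition $\lambda\ge\Lambda(P)$. Moreover $\Lambda(P)\ge1$, since $P_{[k]}<k(1-D)$ in the second case of (12). Taking the infimum over feasible $\epsilon>0$ proves the formula.

Now let $D<(M-1)/M$ and put $\lambda_0=(M-1)(1-D)/D>1$. The choice $k=M$ shows that $\Lambda\le\lambda_0$.

If $D<(M-1)p_*$, some $P\in\overline{\mathcal P}$ has all entries greater than $D/(M-1)$. Then $P_{[1]}<1-D$, and $P_{[k]}-(1-D)\le(k-1)D/(M-1)$ for every $k$. So $\Lambda(P)=\lambda_0$.

If $D>(M-1)p_*$, every $P\in\overline{\mathcal P}$ has $P_{[M-1]}\ge1-p_*>1-D$. The choice $k=M-1$ gives the uniform bound
$$
\Lambda(P)\le\max\Big\{1,\ \frac{(M-2)(1-D)}{D-p_*}\Big\}<\lambda_0.\qquad∎
$$

## VI. Conclusion

For hierarchical data, the robust privacy-utility tradeoff can be solved without classifying the source set. One measure on the alphabet determines an optimal mechanism, both under any $f$-DP requirement and under category-dependent budgets.

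Two questions remain. Theorem 2 shows that ordered data under approximate or Gaussian DP can require mechanisms outside our family, and we have not described those mechanisms. We also do not know whether Theorems 1 and 3 have a common extension in which every category carries its own privacy curve.
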